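# Complete asymptotic expansions for the interior penalization of semilinear elliptic control problems with generic smooth targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a semilinear elliptic equation by a nonnegative distributed control, with smooth data and in dimension $n\ge2$. The constraint is penalized by a logarithmic or power barrier. Bonnans and Silva found the first term of the expansion of the penalized solutions. Under their second order condition and a transversality condition on the adjoint state, we obtain an expansion to every order, in powers of the penalty parameter and of its logarithm. The free boundary is allowed to meet the boundary of the domain. For an open dense set of smooth targets, both conditions hold at every local solution.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded smooth domain and fix $s\in(n,\infty)$. We study

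$$
(\mathcal{CP}_0)\qquad \operatorname{Min}\ J_0(u):=\tfrac12\int_\Omega (y_u-\bar y)^2\,\mathrm dx+\tfrac N2\int_\Omega u^2\,\mathrm dx,\qquad u\in L^s(\Omega;\mathbb R_+),
$$

where $y_u\in\mathcal Y^s:=W^{2,s}\cap W_0^{1,s}$ solves $-\Delta y+\phi(y)=f+u$. Throughout, $N>0$, $f,\bar y\in C^\infty(\bar\Omega)$, and $\phi\in C^\infty(\mathbb R)$ is nondecreasing and Lipschitz. The penalized cost is

$$
J_\varepsilon(u):=J_0(u)+\varepsilon\int_\Omega\ell(u)\,\mathrm dx,\qquad \ell'(w)=-w^{-\kappa},\quad\kappa>0 .
$$

This includes $-\log w$ and, up to a constant factor, all inverse powers.

Convergence of path-following methods for control constrained elliptic problems is studied in [12, 13], and [3] gives recent complexity bounds for logarithmic and power barriers. For linear-quadratic control of ordinary differential equations, the principal term of the penalized solutions was computed in [1, 2]. The closest work is that of Bonnans and Silva [5], recalled in Theorem 2.1. They write the error in the state and adjoint state as the solution of a linearized system, whose data depend on $\varepsilon$, plus a remainder of smaller but unspecified order.

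We prove the following.

- Under the second order condition (H2) of [5] and a transversality condition (H3), the control, state, adjoint state and cost have expansions **to every order**, with coefficients independent of $\varepsilon$ (Theorem 3.6). The pointwise expansions are uniform on regions of four types, which together cover $\Omega$.
- For an **open dense set of smooth targets**, (H2) and (H3) hold at every local solution (Theorem 4.1).
- The free boundary may **meet $\partial\Omega$**, and does so for a nonempty open set of targets. For the logarithmic barrier, such a contact produces a term $\varepsilon\log^2\varepsilon$ and destroys the $L^2$ rate $\varepsilon^{3/4}$, which [5] obtains under assumptions excluding contact (Theorem 5.1).

Our assumptions are stronger than those of the first order result in [5]: the data are smooth, (H3) replaces strict complementarity, and the entropy penalty is not covered. Remark 5.2 shows that Theorem 3.6 is false if (H3) is weakened to strict complementarity. The series are asymptotic, and we do not claim that they converge.

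The form of the result comes from matched asymptotic expansions [8]. Linear problems in which a prescribed layer meets a corner are treated in [4, 7]. Here the location of the layer and its regularity are part of the problem. We borrow from Melrose [10] the description of expansions by Euler operators, and Lemma 3.2 is an elementary version of his push-forward theorem. We also use vector fields tangent to an unknown interface, as in [6], and the corner analysis of Kondrat'ev [9].

## 2. Preliminaries

### 2.1. Penalized problem

The adjoint state $p_u\in\mathcal Y^s$ solves $-\Delta p+\phi'(y_u)p=y_u-\bar y$. We work with $q:=-p/N$. Put $\Pi_0(q):=q_+$, and let $\Pi_\varepsilon(q)$ minimize $\frac N2(w-q)^2+\varepsilon\ell(w)$ over $w>0$. The optimality system is $u=\Pi_\varepsilon(q)$ together with

$$
-\Delta y+\phi(y)=f+\Pi_\varepsilon(q),\qquad -\Delta q+\phi'(y)q=(\bar y-y)/N,\qquad y,q\in\mathcal Y^s. \tag{2.1}
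$$

Let $u_0$ be a local solution of $(\mathcal{CP}_0)$, with associated $y_0,p_0,q_0$. Its critical cone $C(u_0)$ consists of the $v\in L^2$ with $v\ge0$ where $u_0=0$ and $v=0$ where $p_0>0$. The hypotheses of [5] are:

**(H1)** The set $\{p_0=0\}$ has measure zero.

**(H2)** For some $c>0$, $J_0''(u_0)(v,v)\ge c\|v\|_2^2$ on $C(u_0)$.

With $\chi:=\mathbf 1_{\{q_0>0\}}$, the linearization of (2.1) is

$$
L:=-\Delta+B,\qquad B:=\begin{pmatrix}\phi'(y_0)&-\chi\\ N^{-1}+\phi''(y_0)q_0&\phi'(y_0)\end{pmatrix}.
$$

**Theorem 2.1 (Bonnans and Silva [5]).**

(a) *At a control satisfying the first order conditions, (H2) is equivalent to the positivity of $J_0''$ on $C(u_0)\setminus\{0\}$, and implies local optimality.*

(b) *Under (H1) and (H2), $L:(\mathcal Y^s)^2\to(L^s)^2$ is an isomorphism. For small $\varepsilon$, $J_\varepsilon$ has a unique minimizer $u_\varepsilon\ge0$ in a fixed small $L^s$ ball around $u_0$. It satisfies the optimality system, and $v_\varepsilon:=(y_\varepsilon-y_0,q_\varepsilon-q_0)$ satisfies*

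$$
v_\varepsilon=L^{-1}(h_\varepsilon,0)+o(\|h_\varepsilon\|_s)\ \text{ in }(\mathcal Y^s)^2,\qquad h_\varepsilon:=\Pi_\varepsilon(q_0)-\Pi_0(q_0).
$$

By the Fredholm alternative, $L^*:=-\Delta+B^\top$ is then an isomorphism too.

The natural small parameter is $\delta:=(\varepsilon/N)^{1/(1+\kappa)}$. Indeed $\Pi_\varepsilon(q)=\delta G(q/\delta)$, where $G$ is the inverse of $w\mapsto w-w^{-\kappa}$. By the implicit function theorem,

$$
G(\xi)=\xi A_+(\xi^{-1-\kappa})\quad(\xi\gg1),\qquad G(\xi)=|\xi|^{-1/\kappa}A_-(|\xi|^{-1-1/\kappa})\quad(\xi\ll-1), \tag{2.2}
$$

with $A_\pm$ analytic near $0$ and $A_\pm(0)=1$.

### 2.2. Transversality and adapted coordinates

Let $\partial_\nu$ and $\nabla_\tau$ denote the normal derivative and tangential gradient on $\partial\Omega$. We assume:

**(H3)** $\nabla p_0\ne0$ on $\Gamma:=\{x\in\Omega:p_0=0\}$, and $\nabla_\tau\partial_\nu p_0\neq0$ on $E:=\{x\in\partial\Omega:\partial_\nu p_0=0\}$.

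This implies (H1) and $E=\bar\Gamma\cap\partial\Omega$. Put $\Sigma:=\Gamma\cup\partial\Omega$. The exponents of our expansions lie in the group

$$
\Lambda:=\tfrac12\mathbb Z+\kappa\mathbb Z+\kappa^{-1}\mathbb Z\ \text{ if }E\neq\emptyset,\qquad \Lambda:=\mathbb Z+\kappa\mathbb Z+\kappa^{-1}\mathbb Z\ \text{ if }E=\emptyset .
$$

Let $d\in C^\infty(\bar\Omega)$ be positive in $\Omega$ and equal to the distance to $\partial\Omega$ near $\partial\Omega$. Since $u_0$ is Lipschitz, Schauder estimates give $q_0\in C^4(\bar\Omega)$. Hence $\psi:=q_0/d\in C^3(\bar\Omega)$.

By (H3), near each $x^*\in\Sigma$ we can choose an affine function $\vartheta$ and $n-2$ linear functions $z$ such that

$$
t_1:=e^{\vartheta}\psi,\qquad t_2:=e^{-\vartheta}d,\qquad z
$$

form a $C^3$ coordinate system, with $|t_1|,t_2<1$. In these coordinates $q_0=t_1t_2$.

A *box* is a small closed coordinate cube centered at $x^*$, intersected with $\{t_2\ge0\}$. We take it so small that $t_i$ does not vanish on it if $t_i(x^*)\ne0$. It is a *corner box* if $x^*\in E$. We fix finitely many boxes whose relative interiors cover $\Sigma$.

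For $0<a\le\frac14$, define the following subsets of $\Omega\setminus\Gamma$, the last three in each box.

| $i$ | Region $R_i^a$ | Stretched variable $\hat x_i$ |
|---|---|---|
| 0 (outer) | $\lvert q_0\rvert\ge\delta^{1-a}$ | $x$ |
| 1 (free boundary) | $\lvert t_1\rvert\le\delta^at_2,\ \ t_2\ge\delta^{1/2-a}$ | $(t_1/\delta,t_2,z)$ |
| 2 (fixed boundary) | $t_2\le\delta^a\lvert t_1\rvert,\ \ \lvert t_1\rvert\ge\delta^{1/2-a}$ | $(t_1,t_2/\delta,z)$ |
| 3 (contact) | $\lvert t_1\rvert,\ t_2\le\delta^a$ | $(t_1/\sqrt\delta,t_2/\sqrt\delta,z)$ |

These regions cover $\Omega\setminus\Gamma$ for small $\delta$. Indeed, a point of a box lying in none of the last three has $|q_0|\ge\delta^{3a}\ge\delta^{1-a}$.

## 3. Asymptotic expansion and error estimation

In this section (H2) and (H3) hold. We construct an algebra of functions of $(x,\delta)$ having complete expansions, show that $L^{-1}$ preserves it, and solve (2.1) in it to any order.

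### 3.1. Tangential regularity

In a box put $X_1:=t_1\partial_{t_1}$ and $X_2:=t_2\partial_{t_2}$. Let $\mathcal Z$ be the finite family consisting of:

- the fields $X_1,X_2,\partial_{z_j}$ of each box, multiplied by a smooth cutoff equal to one near that box;
- the fields $\partial_{x_j}$, multiplied by a cutoff that vanishes near $\Sigma$ and equals one outside the boxes.

For $Z\in\mathcal Z$, the coefficients of $Z$ and the quotients $Z\psi/\psi$ and $Zd/d$ are smooth functions of $(x,\psi,\nabla\psi)$. In particular $Z$ is tangent to $\Gamma$ and $\partial\Omega$. Cutting off where $|\psi|$ is small shows that a $Z$-derivative in $L^s(\Omega\setminus\Gamma)$ of an $L^s$ function is also its distributional derivative in $\Omega$. Thus $Z\chi=0$.

Write $Z^\beta$ for a product of $|\beta|$ such fields, and set

$$
\mathcal W^m_k:=\{w\in W^{m,s}: Z^\beta\partial^\sigma w\in L^s\text{ for }|\beta|\le k,\ |\sigma|\le m\}.
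$$

Note that $\mathcal W^m_k\subset\mathcal W^{m-1}_{k+1}$.

**Lemma 3.1.** *For every $k$:*

(i) *for $m\le2$, $w\in\mathcal W^m_k$ if and only if $Z^\beta w\in W^{m,s}$ for all $|\beta|\le k$;*

(ii) *$y_0\in\mathcal W^2_k$ and $\psi\in\mathcal W^3_k$;*

(iii) *$L^{-1}$ and $(L^*)^{-1}$ are bounded from $(\mathcal W^0_k)^2$ to $(\mathcal W^2_k)^2$.*

*Proof.* Since $s>n$, (i) implies that $\mathcal W^1_k$ and $\mathcal W^2_k$ are stable under products and smooth compositions, and that $\mathcal W_k^1\cdot\mathcal W_k^0\subset\mathcal W_k^0$.

Assume (i) and (ii) up to $k$, the case $k=0$ being clear. The coefficients of $\mathcal Z$ then lie in $\mathcal W^2_k$. Hence $[\partial^\sigma,Z]$ maps $\mathcal W^m_j$ into $\mathcal W^0_j$ for $|\sigma|\le m\le2$ and $j\le k$. This gives (i) for $k+1$. It also gives

$$
w\in\mathcal Y^s,\quad\Delta w\in\mathcal W^0_j\quad\Longrightarrow\quad w\in\mathcal W^2_j\qquad(j\le k+1), \tag{3.1}
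$$

with the corresponding estimate. To see this, use induction on $j$: we have $Zw\in W^{1,s}_0$ and $\Delta Zw=Z\Delta w+[\Delta,Z]w\in\mathcal W^0_{j-1}$.

The state equation and (3.1) give $y_0\in\mathcal W^2_{k+1}$. As $q_0=d\psi\in\mathcal W^2_{k+1}$, the adjoint equation gives $\Delta q_0\in\mathcal W^2_{k+1}$. Apply (3.1) to the first and then to the second derivatives of $q_0$ along smooth fields tangent to $\partial\Omega$, each time recovering the normal derivative from the equation. We obtain $q_0\in\mathcal W^4_{k+1}$.

It remains to divide by $d$. In smooth boundary coordinates $(x',d)$, let $w_j$ denote any third derivative of $\psi$ containing $j$ normal derivatives. Leibniz's rule gives

$$
\partial_d(d^{j+1}w_j)=d^j\,\partial^4q_0,\qquad \partial_{x'}(d^{j+1}w_j)=d^j(\partial^4q_0-jw_{j-1}),
$$

for suitable fourth derivatives $\partial^4q_0$. Suppose that $j=0$ or that all $w_{j-1}$ lie in $\mathcal W^0_{k+1}$. Then $\nabla Z^\beta(d^{j+1}w_j)\in d^jL^s$ for $|\beta|\le k+1$. The function $Z^\beta(d^{j+1}w_j)$ has zero trace, because the fields are tangent to $\partial\Omega$. By Hardy's inequality it lies in $d^{j+1}L^s$, so $w_j\in\mathcal W^0_{k+1}$. This proves (ii) for $k+1$.

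Finally, (iii) follows by induction from (3.1), since all $Z^\beta B$ are bounded. ∎

### 3.2. An algebra of families

Put $D:=\delta\partial_\delta$. A *family* is a smooth function of $x\in\Omega\setminus\Gamma$ and small $\delta>0$, possibly defined only in a box. It is *tempered*, with exponent $c\ge0$, if $Z^\beta D^jw=O(\delta^{-c})$ for all $\beta,j$. In a box it is equivalent to use $X_1,X_2,\partial_z$ in place of $\mathcal Z$, by Lemma 3.1.

To a point of a box and a value of $\delta$ we associate

$$
\alpha:=\Big(\frac{\log|t_1|}{\log\delta},\frac{\log t_2}{\log\delta}\Big)\in[0,\infty]^2 .
$$

For $U$ open in this compact square, let $\mathcal I^\mu(U)$ be the set of families such that $Z^\beta D^jw=O(\delta^{\mu'})$ as $\delta\downarrow0$, for all $\beta,j$ and all $\mu'<\mu$, uniformly for $\alpha$ in compact subsets of $U$.

For a tempered family **it suffices to check this bound on $w$ itself**. This follows from the interpolation inequalities between $C^0$ and $C^k$, with $k$ large, on cubes of fixed size in $(\log|t_1|,\log t_2,z,\log\delta)$. We use this fact without further mention.

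Put $O_b:=\{\min(\alpha_1,\alpha_2)>b\}$. The square is covered by

$$
U_0:=\{\alpha_1+\alpha_2<1\},\quad U_1:=\{\alpha_2<\min(\alpha_1,\tfrac12)\},\quad U_2:=\{\alpha_1<\min(\alpha_2,\tfrac12)\},\quad U_3:=O_0 .
$$

The region $R_i^a$ corresponds to a compact subset of $U_i$. Set

$$
X_3:=\tfrac12(X_1+X_2),\qquad V_0:=D,\qquad V_i:=D+X_i\quad(i=1,2,3).
$$

These operators commute, and $V_i$ is $\delta\partial_\delta$ at fixed $\hat x_i$.

A polynomial is *admissible* if it is monic with all its roots in $\Lambda$. The letters $P,Q,T$ always denote admissible polynomials. We say that $w$ is *$V$-finite to order $\mu$ on $U$* if $P(V)w\in\mathcal I^\mu(U)$ for some $P$. It is *$V$-finite on $U$* if this holds for every $\mu$ on every open $U'\Subset U$.

**Definition.** $\mathcal A$ is the set of tempered families $w$ such that:

- for all $a$ and $\mu$, some $P(D)w$ is $O(\delta^\mu)$ on $R_0^a$;
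- in every box, $w$ is $V_i$-finite on $U_i$ for $i=1,2,3$.

The condition on $U_3$ is void except in corner boxes.

Given $P$ and $Q$, there is $T$ such that $T(\xi+\xi')$ belongs to the ideal generated by $P(\xi)$ and $Q(\xi')$. One takes the characteristic polynomial of multiplication by $\xi+\xi'$ in the quotient ring. This yields two rules.

**(R1)** If $P(D)w$ and $Q(X_i)w$ lie in $\mathcal I^\mu(U)$, then $w$ is $V_i$-finite to order $\mu$ on $U$.

**(R2)** If $w_k\in\mathcal I^{b_k}(U)$ is $V$-finite to order $\mu_k$ for $k=1,2$, then $w_1w_2$ is $V$-finite to order $\min(\mu_1+b_2,\mu_2+b_1)$.

In both rules the new polynomial depends only on the old ones.

By (R2), $\mathcal A$ is an algebra. It contains $\delta^{\pm1}$ and $\chi$. It also contains every $G^{(k)}(q_0/\delta)$: this family is annihilated by $V_1,V_2,V_3$, and (2.2) gives temperedness and the condition on $R_0^a$.

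**Lemma 3.2.** *Let $U_0',\dots,U_3'$ be an open cover of the square. In a box, let $h$ and $\Psi$ be tempered with exponents $c$ and $0$, and let $\Psi$ vanish near the sides $t_i=\mathrm{const}\neq0$. Suppose that for each $i$, one of the following holds:*

- *$\Psi\in\mathcal I^\mu(U_i')$;*
- *$P_i(V_i)h\in\mathcal I^\mu(U_i')$ and, if $i\ge1$, $Q_i(X_i)\Psi\in\mathcal I^\mu(U_i')$.*

*Then there is $P$, depending only on the $P_i$ and $Q_i$, such that, uniformly in $z$,*

$$
\int (P(D)h)\,\Psi\,\mathrm dt_1\mathrm dt_2=O(\delta^{\mu-c-1}).
$$

*Proof.* Put $F:=h(\cdot,\delta)\Psi(\cdot,\delta_*)$, where $\delta_*$ is set equal to $\delta$ only after all differentiations. As in (R2), there are $T_i$ such that $T_i(V_i)F$ and its derivatives are $O(\delta^{\mu-c-1})$ for $\alpha$ in compact subsets of $U_i'$. In the first alternative $T_i=1$.

The operators commute, so $\prod_iT_i(V_i)F=O(\delta^{\mu-c-1})$ in the whole box. Under the integral, integration by parts replaces each $X_i$ by $-1$. We can therefore take $P(\xi)=T_0(\xi)\prod_{i\ge1}T_i(\xi-1)$. ∎

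### 3.3. The contact set and the coefficients

In a corner box, write $t=(t_1,t_2)$ and $g^{ij}:=\nabla t_i\cdot\nabla t_j$. The operator

$$
\Delta_0:=\sum_{i,j\le2}g^{ij}(0,z)\partial_{t_i}\partial_{t_j}
$$

depends smoothly on $z$, by Lemma 3.1. A linear change of $t$, smooth in $z$ and preserving the upper half plane, turns it into the planar Laplacian. Let $(r,\theta)$, $0\le\theta\le\pi$, be the resulting polar coordinates. Then $r\asymp|t|$ and

$$
\mathcal M:=r^2\Delta_0=4X_3^2+\partial_\theta^2 .
$$

Put $\mathsf jw:=(\mathsf j_\sigma w)_{|\sigma|\le2}$, where $\mathsf j_\sigma w:=|t|^{|\sigma|}\partial_t^\sigma w$. Both $\mathcal M$ and $\mathsf j$ commute with $D$ and $X_3$. We have

$$
\mathcal Mw=r^2\Delta w+\sum_{|\sigma|+|\beta|\le2}k_{\sigma\beta}\,\partial_z^\beta\,\mathsf j_\sigma w,\qquad k_{\sigma\beta}=O(|t|), \tag{3.2}
$$

where $k_{\sigma\beta}$ is $r^2|t|^{-|\sigma|}$ times a coefficient of $\Delta_0-\Delta$.

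Fix a nonzero, nonnegative $\zeta_0\in C_c^\infty(\frac12,1)$.

**Lemma 3.3.** *Let $0<b<b'$. Let $w$ be tempered with exponent $c$, with all $Z^\beta D^jw$ of class $C^1$ in the box and zero on $t_2=0$. Suppose that $\mathcal Mw\in\mathcal I^\mu(O_b)$. There is $m=m(b,b',\mu,c)$ such that:*

(i) *$\prod_{k=1}^m(X_3-k/2)\,w\in\mathcal I^\mu(O_{b'})$;*

(ii) *if $\int w\,\zeta_0(r/\delta^{b'})\sin k\theta\,\mathrm dt=O(\delta^{\mu+2b'})$ for $k\le m$, uniformly in $z$, then $w\in\mathcal I^\mu(O_{b'})$;*

(iii) *if $w\in\mathcal I^\mu(O_b)$ and $\mathsf jw$ is tempered, then $\mathsf jw\in\mathcal I^\mu(O_b)$.*

*Proof.* Fix $z$ and $\mu'<\mu$, and put $\rho:=\delta^{(b+b')/2}$. Cut $\mathcal Mw$ off between $r=\rho$ and $r=2\rho$. Let $w_1$ be the bounded solution of the Dirichlet problem for $\mathcal M$ with this right side, in the strip $(\log r,\theta)\in\mathbb R\times(0,\pi)$. The maximum principle and translation invariance give $X_3^jw_1=O(\delta^{\mu'})$ for all $j$.

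For $r<\rho$, the difference $w-w_1$ is bounded, harmonic, and zero for $\theta=0,\pi$. Hence

$$
w-w_1=\sum_{k\ge1}c_kr^k\sin k\theta,\qquad c_k\rho^k=O(\delta^{-c}+\delta^{\mu'}).
$$

For $m$ large, the terms with $k>m$ contribute $O(\delta^\mu)$ where $r=O(\delta^{b'})$, together with their $X_3$-derivatives. This proves (i). In (ii), orthogonality gives $c_k\delta^{kb'}=O(\delta^{\mu'})$ for $k\le m$, as required.

For (iii), the identity $\partial_\theta^2=\mathcal M-4X_3^2$ bounds $\partial_\theta^2w$ and $\partial_\theta^2X_3w$. The functions $\partial_\theta w$ and $\partial_\theta X_3w$ are continuous with zero mean in $\theta$, so they satisfy the same bound. ∎

**Lemma 3.4.** *Smooth functions of $(x,y_0,\psi,\nabla\psi)$, and the entries of $\nabla^2\psi$, belong to $\mathcal A$. In particular, in each box, the Jacobian of the coordinates, the coefficients of $L$ and $L^*$, and $|\nabla t_1|^{-2},|\nabla t_2|^{-2}$ are $X_i$-finite on $U_i$ for $i=1,2,3$.*

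*Proof.* These functions are independent of $\delta$, and tempered by Lemma 3.1.

*Step 1: $U_1$ and $U_2$.* We claim that all iterated derivatives of $x,y_0,\nabla\psi$ along $|t|\partial_{t_1}$, $|t|\partial_{t_2}$, $\partial_z$ are bounded off $\Sigma$.

Near a point $x'$ with $|t(x')|=\rho$, use the variable $\check x=(x-x')/\rho$, and put

$$
\check t=t/\rho,\qquad\check z=(z-z(x'))/\rho,\qquad\check q=q_0/\rho^2=\check t_1\check t_2 .
$$

On each side of $\Gamma$, the rescaled Laplacians of $y_0$ and $\check q$ are smooth functions of $(\check x,y_0,\check q)$, uniformly in $\rho$. Away from $\check t_1=0$, interior and boundary elliptic estimates therefore bound all rescaled derivatives of $y_0$, $\check q$ and $\check t_1=\check q/\check t_2$.

Near $\check t_1=0$ we have $\check t_2\asymp1$. By Lemma 3.1, all $(\check t_2,\check z)$-derivatives of

$$
\mathbf w:=(\check x,y_0,\check q,\nabla_{\check x}y_0,\nabla_{\check x}\check q)
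$$

are bounded. A symmetric matrix is determined by its trace and its action on a hyperplane. Apply this to the Hessians of $y_0$ and $\check q$. It shows that, on each side of $\Gamma$, $\partial_{\check t_1}\mathbf w$ is a uniformly smooth function of $\mathbf w$, $\partial_{\check t_2}\mathbf w$ and $\partial_{\check z}\mathbf w$. Induction on the number of $\check t_1$-derivatives bounds all derivatives of $\mathbf w$.

This proves the claim for $t$-derivatives, and Lemma 3.1 proves it for $z$-derivatives. On a cube, bounds on pure derivatives of all orders imply bounds on mixed ones. Using the variables $(\log|t|,\arg t,z)$ in each quadrant, we obtain the claim.

For any $w$ in the statement and $i=1,2$, it follows that

$$
X_i(X_i-1)\cdots(X_i-k+1)w=t_i^k\partial_{t_i}^kw=O\big(|t|^{-1}(|t_i|/|t|)^k\big). \tag{3.3}
$$

This is $O(\delta^{ak-1/2})$ on $R_i^a$. Hence $w$ is $X_i$-finite on $U_i$.

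*Step 2: $U_3$.* In a corner box, write $w\in\mathcal P^\mu$ if, for every $\mu'<\mu$, some $P(X_3)w$ is $O(|t|^{\mu'})$. For the functions considered below, Step 1 and interpolation show that $\mathcal P^\mu$ is preserved by $|t|\partial_t$ and $\partial_z$. Rule (R2) holds with powers of $|t|$ in place of powers of $\delta$. Lemma 3.3(i), used with $b<b'<1$ close to $1$ and $\delta=|t|$, gives

$$
\mathcal Mw\in\mathcal P^\mu\ \Longrightarrow\ w\in\mathcal P^\mu \tag{3.4}
$$

when $w$ has the regularity and boundary values required there.

Take smooth coordinates $(\tilde t_1,t_2,z)$ in the box. By Lemma 3.1, the values of $\tilde t_1$ and $\partial_t\tilde t_1$ at $t=0$ are smooth in $z$. After an affine change of $\tilde t_1$, with coefficients smooth in $z$, we may thus assume that

$$
e:=t_1-\tilde t_1=O(|t|^2).
$$

Then $x$ is a smooth function of $(t,z,e)$, and $\nabla\psi$ is a smooth function of $(t,z,e,\partial e)$, where $\partial=\partial_{t,z}$. Moreover $\nabla^2\psi$ is affine in $\partial^2e$, with coefficients of the latter type.

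We show by induction that $y_0\in\mathcal P^\mu$ and $e\in\mathcal P^{\mu+1}$ for all integers $\mu\ge1$. This is clear for $\mu=1$. Assume it for $\mu$.

The quantities $t,e,\partial e,y_0$ are $O(|t|)$ and lie in $\mathcal P^\mu$. By Taylor's formula, every smooth function of them and of $z$ lies in $\mathcal P^\mu$. Also $|t|\partial^2e\in\mathcal P^\mu$. Hence $k_{\sigma\beta}$ and $\Delta y_0$ lie in $\mathcal P^\mu$. Since $k_{\sigma\beta}$ and $y_0$ are $O(|t|)$, (3.2) gives $\mathcal My_0\in\mathcal P^{\mu+1}$. By (3.4), $y_0\in\mathcal P^{\mu+1}$.

Next consider $\tilde q:=q_0-\tilde t_1t_2=t_2e$. It is $O(|t|^3)$ and lies in $\mathcal P^{\mu+2}$. Its Laplacian is a smooth function of $(t,z,e,y_0)$, and so lies in $\mathcal P^{\mu+1}$. Now (3.2) and (3.4) give $\tilde q\in\mathcal P^{\mu+3}$. Finally,

$$
P(X_3+\tfrac12)e=t_2^{-1}P(X_3)\tilde q ,
$$

and the right side is an average of $\partial_{t_2}P(X_3)\tilde q$ over $[0,t_2]$. Thus $e\in\mathcal P^{\mu+2}$, which completes the induction.

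All functions in the statement therefore lie in every $\mathcal P^\mu$, and so are $X_3$-finite on $U_3$. ∎

### 3.4. The linearized system

**Proposition 3.5.** *If $h\in\mathcal A^2$, then $v:=L^{-1}h\in\mathcal A^2$.*

*Proof.* Let $c$ be an exponent of $h$. Since $D$ commutes with $L$, Lemma 3.1 shows that $v$ and $\nabla v$ are tempered with exponent $c$. It also shows that $Z^\beta D^jv$ is $O(\delta^{-c})$ in $\mathcal Y^s\subset C^1(\bar\Omega)$.

In a corner box, $\mathsf jv$ is tempered with the same exponent. Indeed $t_i\partial_{t_i}\nabla v$ is tempered, and the equation then controls $t_2^2\partial_{t_1}^2v$ and $t_1^2\partial_{t_2}^2v$.

In any box, multiplying the equation by $t_1^2/|\nabla t_1|^2$ gives

$$
X_1(X_1-1)v=-\frac{t_1^2}{|\nabla t_1|^2}\,h+\frac{t_1}{t_2}\,\mathcal Dv. \tag{3.5}
$$

Here $\mathcal D$ is a differential operator in $X_1,X_2,\partial_z$. Its coefficients are independent of $\delta$, lie in $\mathcal I^0(U_1)$, and are $X_1$-finite on $U_1$ by Lemma 3.4. The same holds with the indices $1,2$ exchanged. All these remarks apply to $L^*$ as well.

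*Step 1: dual solutions.* Fix $a\in(0,\frac14)$. Let $\eta$ be tempered with exponent $0$, and zero where $|q_0|\le\delta^{1-2a}$. Put $\Psi:=(L^*)^{-1}\eta$ and $W:=\{\alpha_1+\alpha_2>1-2a\}$. We claim that $\Psi$ is $X_i$-finite on $U_i\cap W$ for $i=1,2$, and $X_3$-finite on $O_{1/2-a}$, **with polynomials independent of $\eta$**.

On all these sets $L^*\Psi=0$. If $U'\Subset U_1\cap W$, then $t_1/t_2\in\mathcal I^b(U')$ for some $b>0$. By (3.5) and (R2), $X_1$-finiteness of $\Psi$ to order $\mu$ on $U'$ implies the same to order $\mu+b$. We iterate, starting from $\mu=0$ and $P=1$. The case $i=2$ is identical.

Next suppose that $\mathsf j\Psi$ is $X_3$-finite to order $\mu$ on $O_b$, where $b\ge\frac12-a$. By (3.2) and (R2), some $\mathcal MP(X_3)\Psi$ lies in $\mathcal I^{\mu+b}(O_b)$. By Lemma 3.3(i) and (iii), $\mathsf j\Psi$ is $X_3$-finite to order $\mu+b$ on $O_{b'}$, for any $b'>b$. We iterate from $\mu=0$, with arbitrarily small increments of $b$.

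In both iterations, each polynomial is determined by the preceding one, the sets, the order and the coefficients of $L^*$. This proves the claim.

*Step 2: the outer region.* The sets $U_0$, $U_1\cap W$, $U_2\cap W$ and $O_{1/2-a}$ cover the square. Shrink them to relatively compact subsets that still cover it. Apply Lemma 3.2 in each box, after multiplying $\Psi$ by the Jacobian and by a smooth partition of unity. Away from $\Sigma$, use directly the condition on $h$ in $R_0^a$. For every $\mu$ we obtain $P$, independent of $\eta$, such that

$$
\int_\Omega P(D)v\cdot\eta\,\mathrm dx=\int_\Omega P(D)h\cdot\Psi\,\mathrm dx=O(\delta^{\mu}).
$$

Because $P$ does not depend on $\eta$, we may now choose

$$
\eta:=\delta^c\,\zeta(q_0/\delta^{1-2a})\,P(D)v,
$$

where $\zeta\ge0$ is smooth, vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Thus the integral of $|P(D)v|^2$ over $\{|q_0|\ge2\delta^{1-2a}\}$ is $O(\delta^{\mu-c})$.

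The gradient of $P(D)v$ is $O(\delta^{-c})$, and $q_0$ is Lipschitz. Taking $\mu$ large therefore bounds $P(D)v$ pointwise on $\{|q_0|\ge3\delta^{1-2a}\}$ by any prescribed power of $\delta$. Since $a$ is arbitrary, $v$ satisfies the first condition defining $\mathcal A$.

*Step 3: $U_1$ and $U_2$.* The sets $U':=\{\alpha_1>\alpha_2+a,\ \alpha_2<\frac12-a\}$ exhaust $U_1$. Suppose that $v$ is $V_1$-finite to order $\mu$ on $U'$, as it is for $\mu=-c$. By (3.5) and (R2), some $w:=P(V_1)v$ satisfies

$$
X_1(X_1-1)w\in\mathcal I^{\mu+a}(U'). \tag{3.6}
$$

By Step 2, choose $Q$ such that $Q(D)w\in\mathcal I^{\mu+a}(\{\alpha_1+\alpha_2<1-a\})$.

Let $a'>a$ and $t_2\ge\delta^{1/2-a'}$. Apply $Q(D)$ to (3.6), and integrate this ordinary differential equation in $\log|t_1|$, from $|t_1|=\delta^{a'}t_2$ towards $t_1=0$. At the initial point $\alpha_1+\alpha_2\le1-a'$, so the initial data are controlled by the choice of $Q$. The homogeneous solutions are $1$ and $t_1$. Hence, on $R_1^{a'}$,

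$$
Q(D)w=O\big(\delta^{\mu'}(1+|\log|t_1||)\big)\qquad\text{for all }\mu'<\mu+a .
$$

The logarithm is harmless where $|t_1|\ge\delta^C$. For $C$ large, the bound $O(\delta^{-c})$ on the gradient extends the estimate to $|t_1|<\delta^C$. Thus $Q(D)w\in\mathcal I^{\mu+a}(U')$.

By (3.6) and (R1), $w$, and hence $v$, is $V_1$-finite to order $\mu+a$ on $U'$. Iteration gives every order. The proof on $U_2$ is the same.

*Step 4: $U_3$.* Let $0<b<b'<\frac12$. Suppose that $\mathsf jv$ is $V_3$-finite to order $\mu$ on $O_b$, as it is for $\mu=-c$. By (3.2) and (R2), some $w:=P(V_3)v$ satisfies $\mathcal Mw\in\mathcal I^{\mu+b}(O_b)$. By Lemma 3.3(i), $w$ is $X_3$-finite to order $\mu+b$ on $O_{b'}$.

The function $\zeta_0(r/\delta^{b'})\sin k\theta$ is $X_i$-finite on $U_i$ for $i=1,2$, as in (3.3). For small $\delta$ it vanishes over any compact subset of $O_{b'}$. The sets $U_0,U_1,U_2,O_{b'}$ cover the square, and Steps 2 and 3 apply to $w$. Lemma 3.2 therefore provides $Q$ such that $Q(D)w$ satisfies the $m$ integral conditions of Lemma 3.3(ii), at order $\mu+b$. Hence $Q(D)w\in\mathcal I^{\mu+b}(O_{b'})$.

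By (R1) and Lemma 3.3(iii), $\mathsf jv$ is $V_3$-finite to order $\mu+b$ on $O_{b'}$. Iteration, with small increments of $b$, completes the proof. ∎

### 3.5. Main result

Below, sums run over pairs $(\lambda,j)$ with $\lambda\in\Lambda$ and $j\in\{0,1,2,\dots\}$. For each $K$, only finitely many pairs with $\lambda<K$ occur.

**Theorem 3.6.** *Let the data and the barrier be as in Section 1, and let $u_0$ be a local solution satisfying (H2) and (H3). Let $w_\varepsilon$ be any of $u_\varepsilon,y_\varepsilon,p_\varepsilon$, and let $\delta=(\varepsilon/N)^{1/(1+\kappa)}$. There are coefficients, independent of $\varepsilon$, $K$ and $a$, such that the following hold for every $K>0$ with $K\notin\Lambda$.*

(i) *For $0<a\le\frac14$ and $i=0,1,2,3$,*

$$
\sup_{R_i^a}\Big|w_\varepsilon-\sum_{0\le\lambda<K}\delta^\lambda(\log\delta)^j\,w^i_{\lambda j}(\hat x_i)\Big|=O(\delta^{aK/2-1}).
$$

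(ii) *For some $m=m(K)$, in the norm of the dual of $C^m(\bar\Omega)$,*

$$
w_\varepsilon=w_0+\sum_{0<\lambda<K}\delta^\lambda(\log\delta)^j\,w_{\lambda j}+O(\delta^K).
$$

(iii) *The cost satisfies*

$$
J_0(u_\varepsilon)=J_0(u_0)+\sum_{0<\lambda<K}\delta^\lambda(\log\delta)^j\,J_{\lambda j}+O(\delta^K).
$$

*Proof. Step 1: approximation in $\mathcal A$.* By (2.1), $Lv_\varepsilon=\mathcal N(v_\varepsilon)$, where

$$
\mathcal N(v):=\big(\Pi_\varepsilon(q_0+v_2)-\chi q_0-\chi v_2,\ 0\big)+S(y_0,q_0,v),
$$

and $S$ is smooth and $O(|v|^2)$.

Fix $0<\gamma<\min(\kappa,1/\kappa,1/s)$. Since $q_0=t_1t_2$ in the boxes, $|q_0|^{-\gamma}\in L^s$. By (2.2), for $|v|\le\delta$,

$$
|\mathcal N(0)|\le C\delta(\delta/|q_0|)^\gamma,\qquad |\partial_v\mathcal N|\le C(\delta/|q_0|)^\gamma,\qquad|\partial_v^{k+1}\mathcal N|\le C_k\delta^{-k}. \tag{3.7}
$$

Theorem 2.1 now gives $\|v_\varepsilon\|_{2,s}=O(\delta^{1+\gamma})$.

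Let $\mathcal N_k$ be the Taylor polynomial of degree $k$ of $\mathcal N$ at $v=0$. Its coefficients belong to $\mathcal A$, by Section 3.2 and Lemma 3.4. Define

$$
v^0:=0,\qquad v^k:=L^{-1}\mathcal N_k(v^{k-1}).
$$

Note that $v^1$ is the term in Theorem 2.1. By Proposition 3.5, $v^k\in\mathcal A^2$. We claim that

$$
\|v_\varepsilon-v^k\|_{2,s}=O(\delta^{1+(k+1)\gamma}). \tag{3.8}
$$

This holds for $k=0$. If it holds for $k-1$, then $\|v^{k-1}\|_\infty=O(\delta^{1+\gamma})$, and (3.7) gives

$$
\|\mathcal N(v_\varepsilon)-\mathcal N_k(v^{k-1})\|_s\le C\delta^\gamma\|v_\varepsilon-v^{k-1}\|_\infty+C\delta^{-k}\|v^{k-1}\|_\infty^{k+1}.
$$

This proves (3.8).

Similarly, the Taylor polynomial of degree $k$ of $\Pi_\varepsilon(q_0+\cdot)$, evaluated at $v^k_2$, lies in $\mathcal A$ and approximates $u_\varepsilon$ uniformly, with the error in (3.8). So for each $K$ there is a bounded $F\in\mathcal A$ with $\|w_\varepsilon-F\|_\infty=O(\delta^K)$. By interpolation, $V_i^jF=O(\delta^{-1})$ for all $i,j$.

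*Step 2: an Euler equation.* Let $g$ take values in a Banach space, and let $\delta_1<1$. Suppose that $P(D)g=O(\delta^K)$ on $(0,\delta_1]$, and that $D^jg(\delta_1)=O(\delta_1^{-1})$ for $j<\deg P$. Then

$$
g(\delta)=\sum_{\lambda<K}\delta^\lambda(\log\delta)^jg_{\lambda j}+O\big((\delta/\delta_1)^K\delta_1^{-1}\big), \tag{3.9}
$$

where $\lambda$ runs over roots of $P$ and $j$ is less than their multiplicity. To prove this, write the equation as a first order system in $\log\delta$. Apply variation of constants, integrating from $0$ on the spectral subspaces with $\lambda<K$ and from $\delta_1$ on those with $\lambda>K$.

*Step 3: the expansions.* Choose $P$ with $P(V_i)F=O(\delta^K)$ on $R_i^{a/2}$. Take a point of $R_i^a$ at parameter $\delta$, and keep $\hat x_i$ fixed. The inequalities defining the regions show that the point stays in $R_i^{a/2}$ for all parameters up to $\delta_1:=\delta^{1-a/2}$. Since $V_i=\delta\partial_\delta$ at fixed $\hat x_i$, (3.9) gives the estimate in (i).

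At fixed $\hat x_i$, the coefficients are those of the expansion of $w_\varepsilon$ modulo $O(\delta^K)$. They are therefore independent of $F$, $K$ and $a$. Boundedness excludes $\lambda<0$.

For $\eta\in C^\infty(\bar\Omega)$, Lemmas 3.2 and 3.4 and a partition of unity give $P$ and an integer $C$ with

$$
\Big|\int_\Omega (P(D)F)\,\eta\,\mathrm dx\Big|\le C\delta^K .
$$

There are countably many pairs $(P,C)$, and each defines a closed, convex, symmetric set of $\eta$. By Baire's theorem one of these sets is a neighborhood of $0$. Thus $P(D)F=O(\delta^K)$ in some $C^m(\bar\Omega)'$, and (3.9) with $\delta_1$ fixed gives (ii). The terms with $\lambda\le0$ reduce to $w_0$, because $w_\varepsilon\to w_0$ uniformly.

Since $\mathcal A$ is an algebra, the same argument applies to the integrand of $J_0$, with $\eta=1$. This gives (iii). ∎

**Corollary 3.7 (Error bounds after extrapolation).** *Under the assumptions of Theorem 3.6, for every $M$ there are finitely many reals $c_0,\dots,c_k$ such that*

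$$
\sum_lc_lJ_0(u_{2^{-l}\varepsilon})=J_0(u_0)+O(\varepsilon^M),\qquad \sum_lc_lw_{2^{-l}\varepsilon}=w_0+O(\varepsilon^M).
$$

*The second estimate holds in some $C^m(\bar\Omega)'$, and uniformly on compact subsets of $\Omega\setminus\Gamma$.*

*Proof.* Take $K$ large. The functions $\delta^\lambda(\log\delta)^j$ with $0<\lambda<K$ that occur lie in a finite dimensional space on which halving $\varepsilon$ acts without the eigenvalue $1$. Let $\sum c_l\xi^l$ be the characteristic polynomial of this action, normalized to equal $1$ at $\xi=1$. ∎

## 4. Genericity of the hypotheses

We use the classical transversality method, as in [11].

**Theorem 4.1.** *Fix $\Omega,f,\phi,N$ as in Section 1. There is an open dense set $\mathcal O\subset C^\infty(\bar\Omega)$ such that, for $\bar y\in\mathcal O$, problem $(\mathcal{CP}_0)$ has finitely many local solutions, all satisfying (H2) and (H3). For $\bar y$ in a nonempty open subset of $\mathcal O$, one of them has $E\ne\emptyset$.*

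*Proof.* Call *extremal* a solution of (2.1) with $\varepsilon=0$. Let $\mathcal O$ be the set of targets for which, at every extremal, (H3) holds and $L$ is invertible.

*Openness.* Since $q_+\ge0$, comparison bounds $y$ from below. The adjoint equation then bounds $q$ from above. So extremals are bounded in $W^{2,s}\times W^{4,s}$. When the targets converge in $W^{2,s}$, the equations show that a subsequence of extremals converges in $W^{2,s}\times W^{4,s}$, and then $\psi=q/d$ converges in $C^2$. If the limit satisfies (H1), then $\chi$ converges in $L^s$ and $L$ converges in norm. Since (H3) is an open condition on $\psi\in C^1(\bar\Omega)$, the set $\mathcal O$ is open.

*Density.* Put $g:=-\Delta\bar y+\phi(\bar y)-f$. Almost everywhere on $\{q=0\}$, the adjoint equation gives $y=\bar y$, and the state equation then gives $g=0$. We can add a small constant to $g$ by solving for $\bar y$ with unchanged boundary values. By Sard's theorem we may thus assume that $(g,\nabla g)\ne0$ on $\bar\Omega$. Then (H1) holds at all extremals of all nearby smooth targets.

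Regard the residual of (2.1) as a map

$$
\mathcal F:\mathcal Y^s\times(W^{4,s}\cap\mathcal Y^s)\times W^{2,s}\to L^s\times W^{2,s}
$$

of $(y,q,\bar y)$. By dominated convergence it is strictly differentiable at extremals satisfying (H1). Its derivative in $(y,q)$ is $L$, which is Fredholm of index zero.

For $x\in\bar\Omega$, the derivative of $(\mathcal F,\psi(x),\nabla\psi(x))$ is onto. Indeed, choose the variation of $q$ to produce the last $n+1$ components, solve the first equation for the variation of $y$, and solve the second for that of $\bar y$.

By the Fredholm property, density and compactness, there is a finite dimensional space $Y\subset C^\infty(\bar\Omega)$ of variations of the target for which this surjectivity persists. It persists for all $x$, and for all extremals with target near $\bar y$ in $\bar y+Y$. These extremals form a $C^1$ manifold $\mathcal S$ of dimension $\dim Y$.

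By Sard's theorem, almost every such target is a regular value of the projection $\mathcal S\to\bar y+Y$. This means that $L$ is invertible at all its extremals. Condition (H3) fails only on the projections of

$$
\{\psi=0,\ \nabla\psi=0\}\subset\mathcal S\times\Omega\qquad\text{and}\qquad\{\psi=0,\ \nabla_\tau\psi=0\}\subset\mathcal S\times\partial\Omega .
$$

Both sets are $C^1$ manifolds of dimension $\dim Y-1$, so their projections are null. Hence $\mathcal O$ is dense.

*Local solutions.* For $\bar y\in\mathcal O$, the extremals are isolated and form a compact set, so there are finitely many. At a local solution, $C(u_0)$ is the space of $v\in L^2$ vanishing outside $\{u_0>0\}$. Bounded $v$ supported where $u_0$ is bounded away from zero are dense in it, so $J_0''(u_0)\ge0$ on this space.

If $J_0''(u_0)(v,v)=0$ for some $v\in C(u_0)$, then $J_0''(u_0)(v,\cdot)=0$ on $C(u_0)$. This says that $v=\chi\dot q$, where $(\dot y,\dot q)$ is the variation of $(y,q)$ in the direction $v$. So $(\dot y,\dot q)\in\ker L$ and $v=0$. Theorem 2.1(a) gives (H2).

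*Contact.* Choose a smooth $q$, zero on $\partial\Omega$ and satisfying (H3), with $\partial_\nu q$ changing sign on a component of $\partial\Omega$. Define $y$, and then $\bar y\in W^{2,s}$, by (2.1) with $\varepsilon=0$. After scaling $q$ down, we have $1+Nq\phi''(y)>0$. Then

$$
J_0''(v,v)=\int_\Omega\big(Nv^2+(1+Nq\phi''(y))\,\dot y^2\big)\,\mathrm dx
$$

is coercive, and $L$ is invertible. By the implicit function theorem, these properties persist for all $W^{2,s}$-close targets. These include a nonempty open subset of $\mathcal O$, and the corresponding extremals are local solutions with $E\neq\emptyset$. ∎

## 5. Logarithmic barrier

Let $\ell(w)=-\log w$, so that $\delta=\sqrt{\varepsilon/N}$. The expansions of Theorem 3.6 are then in the functions $\varepsilon^{k/4}(\log\varepsilon)^j$, and only even $k$ occur if $E=\emptyset$. We compute the leading contribution of the contact set. Define the measure

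$$
\omega:=|\nabla_\tau\partial_\nu p_0|^{-1}\,\mathcal H^{n-2}\llcorner E .
$$

**Theorem 5.1.** *Suppose that $\ell=-\log$ and that (H2) and (H3) hold. As $\varepsilon\downarrow0$,*

$$
\frac{u_\varepsilon-u_0}{\varepsilon\log^2\varepsilon}\overset{*}{\rightharpoonup}\frac\omega4\quad\text{in }C(\bar\Omega)',\qquad\qquad\frac{\|u_\varepsilon-u_0\|_2^2}{\varepsilon^{3/2}|\log\varepsilon|}\longrightarrow\frac{4\,\omega(E)}{3\sqrt N}.
$$

*In particular, $\|u_\varepsilon-u_0\|_2$ is not $O(\varepsilon^{3/4})$ when $E\ne\emptyset$.*

*Proof.* We have $h_\varepsilon=\delta H(q_0/\delta)$, where $H(\xi)=\frac12(\sqrt{\xi^2+4}-|\xi|)\sim1/|\xi|$ at infinity. The substitution $|\xi|=H^{-1}-H$ gives $\int_{\mathbb R}H^2=\frac83$.

Let $\eta$ be Lipschitz. Near $\xi=0$, the image of $\eta\,\mathrm dx$ under $q_0$ has density

$$
N\Big(\int\eta\,\mathrm d\omega\Big)\log\frac1{|\xi|}+O(1).
$$

To see this, substitute $t_1=\xi/t_2$ in each box and integrate against $\mathrm dt_2/t_2$. Only corner boxes produce a logarithm, and on $E$ we have $|\nabla t_1\wedge\nabla t_2|=|\nabla_\tau\partial_\nu p_0|/N$. It follows that

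$$
\int_\Omega h_\varepsilon\eta\,\mathrm dx=N\delta^2\log^2\delta\int\eta\,\mathrm d\omega+O(\delta^2|\log\delta|),\qquad \|h_\varepsilon\|_2^2=\tfrac83N\omega(E)\,\delta^3|\log\delta|+O(\delta^3). \tag{5.1}
$$

Since $h_\varepsilon\ge0$, both limits hold with $h_\varepsilon$ in place of $u_\varepsilon-u_0$.

As $\Pi_\varepsilon$ is nonexpansive, $|u_\varepsilon-u_0-h_\varepsilon|\le|v_\varepsilon|$. By (3.7), $(L-C_\varepsilon)v_\varepsilon=(h_\varepsilon,0)$ for a matrix function with $\|C_\varepsilon\|_s\to0$. The operators $L^*-C_\varepsilon^\top$ are uniformly invertible, and elements of $\mathcal Y^s$ are $O(d)$. Duality and (5.1) with $\eta=d$ therefore give

$$
\|v_\varepsilon\|_1\le C\|d\,h_\varepsilon\|_1=O(\delta^2|\log\delta|),\qquad \|v_\varepsilon\|_2^2\le\|v_\varepsilon\|_1\|v_\varepsilon\|_\infty=o(\delta^3).
$$

So $v_\varepsilon$ affects neither limit. ∎

**Remark 5.2.** Smooth data, (H1) and (H2) do not suffice for Theorem 3.6. Let $0\in\Omega$, $\phi(y)=y$ and $f=0$. Take $q_0$ smooth, equal to $-d$ near $\partial\Omega$, equal to $-e^{-1/|x|}$ near $0$, and negative elsewhere. For $\bar y=N(q_0-\Delta q_0)$ the solution is $u_0=0$, and (H1) and (H2) hold.

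For the logarithmic barrier, Theorem 2.1 gives $\|q_\varepsilon-q_0\|_\infty=O(\delta)$. Hence $u_\varepsilon\asymp\delta^2/(\delta+|q_0|)$, and

$$
\int_\Omega u_\varepsilon\,\mathrm dx\asymp\delta\,|\log\delta|^{-n}.
$$

This is incompatible with Theorem 3.6(ii).
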